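# LOWER CLOSURE THEOREMS FOR DIRICHLET BOUNDARY CONTROL OF STRONGLY MONOTONE SYSTEMS HOMOGENEOUS AT INFINITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines when lower closure holds, and what replaces it when it fails, for Lagrange problems with cost

$$I[y,u]=\int_G f_0(x,y,u)\,dx+\int_\Gamma g(x,\gamma y)\,d\mu$$

and constraints

$$-\operatorname{div}a(x,\nabla y)=f(x,y,u),\quad u\in U\ \text{ in }G,\qquad \gamma y\in V\ \text{ on }\Gamma=\partial G. \tag{1.1}$$

The state $y$ has $m$ components, and its trace $\gamma y$ is the boundary control. Throughout, $G$ is a bounded Lipschitz domain, $V$ is a convex body, and $g$ is continuous and convex in the control. The flux $a$ is Lipschitz and strongly monotone, and differs by a bounded amount from a flux $b$ which is positively homogeneous of degree one. The states converge in $L^2(G)$, and the limit state has finite energy and continuous boundary values. No bound is placed on the energies of the approximating states.

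Cowles [1], extending the theory of Cesari [2], proved lower closure theorems in which convexity is required only in the $\rho$ components that converge weakly. To apply them one must know that the limit of the boundary terms is the boundary term of the limit state. In the examples of [1] this follows from a Sobolev bound, which is supplied by the cost or imposed on the admissible class. Problem (1.1) has no such bound, and we show that convexity is then not enough.

We attach to each $x\in\Gamma$ two cones $L(x)$ and $W(x)$ in $\mathbb R^m$, which depend only on $b$ and $G$. In the limit, the constraint $V$ is replaced by the intersection of its supporting half-spaces with normals in $L(x)$ (§2). The cost $g$ is replaced by its minimum along $W(x)$ (§3). This gives a necessary and sufficient condition for lower closure (§4).

For smooth $G$ and $b$ independent of $x$ we obtain explicit results (§5).

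* If $b$ is of class $C^3$ away from the origin, then lower closure holds for the cost $g=|\gamma y|^2$ on the unit ball if and only if $b$ is linear. This is true in every dimension and for any number of equations.
* For an isotropic elastic body whose bulk response is stiffer in compression than in tension, the tangential displacement passes to the limit, while the condition on the normal displacement becomes an inequality.
* In the plane, for each $\varepsilon>0$, every minimizer of
$$\int_G \tfrac12|\nabla y|^2+\varepsilon\sqrt{1+(\operatorname{div}y)^4+(\operatorname{curl}y)^4}\;dx \tag{1.2}$$
with given boundary values is an $L^2$ limit of minimizers whose boundary values tend *uniformly* to zero. Thus both the boundary cost and the control constraint disappear.

The last result shows that the maximum modulus estimate of Miranda and Agmon for linear systems (see [11]) fails for analytic, uniformly convex integrals arbitrarily close to Dirichlet's. The cause is a boundary layer, and not an interior singularity of the kind found in high dimensions by Šverák and Yan [12].

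The closest earlier work known to us concerns scalar equations or linear systems. Wolff [3] and Lewis [4] found periodic $p$-harmonic functions in a half-plane whose limit at infinity differs from their boundary mean, and thereby disproved Fatou's theorem for $p\ne2$. For further developments see Llorente, Manfredi and Wu [5] and Akman, Lewis and Vogel [6]. Oscillating Dirichlet data have been homogenized by Gérard-Varet and Masmoudi [7], Feldman [8], and Feldman and Zhang [9]. The nonlinear equations in these papers obey a comparison principle, which is not available here. Relaxation of quasilinear problems with distributed controls is studied by Pedregal [10].

We take from Wolff the idea of adding oscillations on widely separated scales. Testing the invariance of a convex set through its normals is familiar from Chueh, Conley and Smoller [13]. Relaxation by minimizing along a measurable field of subspaces occurs, in another setting, in Bouchitté, Buttazzo and Seppecher [14].

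## 2. A CLOSURE THEOREM

Let $G\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, $\mu$ the surface measure on $\Gamma$, and $d(x)$ the distance from $\Gamma$. We write $H=H^1(G;\mathbb R^m)$, and $\|\cdot\|$ for the $L^2$ norm. We shall often use Hardy's inequality $\|\varphi/d\|\le C\|\nabla\varphi\|$ for $\varphi\in H^1_0$.

Let $a,b:G\times\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ be measurable in $x$. We assume that, for some constant $\Lambda$,

$$(a(x,\xi)-a(x,\eta)):(\xi-\eta)\ge\Lambda^{-1}|\xi-\eta|^2,\qquad |a(x,\xi)-a(x,\eta)|\le\Lambda|\xi-\eta|, \tag{2.1}$$

$$|a(x,\xi)-b(x,\xi)|\le\Lambda,\qquad b(x,s\xi)=s\,b(x,\xi)\quad(s\ge0). \tag{2.2}$$

Then $b(x,\xi)=\lim_{s\to\infty}a(x,s\xi)/s$ also satisfies (2.1). For $y\in H$ we regard $Ay=-\operatorname{div}a(x,\nabla y)$ and $By=-\operatorname{div}b(x,\nabla y)$ as elements of $H^{-1}$. By monotonicity, the Dirichlet problem for $A$ or $B$ has a unique solution in $H$, which is a Lipschitz function of the data in $H^{-1}\times H^{1/2}(\Gamma)$.

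Let $V\subset\mathbb R^m$ be compact and convex with nonempty interior. After a translation we may assume that $0\in\operatorname{int}V$.

By mollifying in charts and using a partition of unity we obtain smoothing operators $S_\epsilon$ on $\Gamma$. The function $S_\epsilon v$ is Lipschitz, and $S_\epsilon v(x)$ is an average of values of $v$ within distance $\epsilon$ of $x$. Moreover $S_\epsilon v\to v$ in each of the spaces $L^1$, $H^{1/2}$, $C(\Gamma)$ to which $v$ belongs.

A sequence $(w_k)$ in $H$ is called a *layer* if

$$\|w_k\|+\|Bw_k\|_{H^{-1}}\to0 .$$

It is called *bounded* if the traces $\gamma w_k$ are bounded in $L^\infty(\Gamma)$. A sequence tending to zero in $H$ is a layer, and may be added to any layer. Hence the traces of a layer can be made Lipschitz by replacing them with $S_{\epsilon_k}\gamma w_k$, for $\epsilon_k$ small enough.

**Lemma 2.1.**

(i) *Let $y,w_k\in H$ and $\|w_k\|\to0$. Then $(w_k)$ is a layer if and only if $A(y+w_k)\to Ay$ in $H^{-1}$. In this case $\|d\,\nabla w_k\|\to0$, and the solutions of $Ay_k=Ay$, $\gamma y_k=\gamma y+\gamma w_k$, tend to $y$ in $L^2(G)$.*

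(ii) *If $(w_k)$ is a layer and $\chi\ge0$ is Lipschitz on $\overline G$, then $(\chi w_k)$ is a layer.*

(iii) *If $(w_k)$ is a layer, and $(w_{k,j})_j$ is a layer for each $k$, then $(w_k+w_{k,j_k})$ is a layer whenever $j_k$ grows fast enough.*

*Proof.* Testing with $d^2w$ and using (2.1), we obtain

$$\|d\,\nabla w\|\le C\big(\|w\|+\|A(y+w)-Ay\|_{H^{-1}}\big). \tag{2.3}$$

The same holds for $B$. Thus either condition in (i) gives $\|d\,\nabla w_k\|\to0$, and so $\nabla w_k\to0$ in measure. By (2.1) and (2.2),

$$|a(x,\nabla y+\nabla w_k)-a(x,\nabla y)-b(x,\nabla w_k)|\le C\min\{|\nabla w_k|,\,1+|\nabla y|\}.$$

The right side tends to zero in $L^2$ by dominated convergence, which proves the equivalence. The last assertion follows since $\|y_k-y-w_k\|_{H}\le C\|A(y+w_k)-Ay\|_{H^{-1}}$.

By homogeneity, $b(x,\nabla(\chi w))=\chi\, b(x,\nabla w)+O(|w||\nabla\chi|)$. For $\varphi\in H^1_0$,

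$$\int_G\chi\, b(x,\nabla w):\nabla\varphi=(Bw)(\chi\varphi)-\int_G b(x,\nabla w):(\varphi\otimes\nabla\chi).$$

The last integral is at most $C\|d\,\nabla w\|\,\|\varphi/d\|$ in absolute value. Now (i) and Hardy's inequality give (ii).

Finally, (i) with $a=b$ and $y=w_k$ shows that $B(w_k+w_{k,j})\to Bw_k$ as $j\to\infty$. This gives (iii). ∎

We refer to (iii) as *superposition*. Finite sums of layers will always be formed in this way.

For $x\in\Gamma$ we define a set $L(x)\subset\mathbb R^m$ through its complement: $\ell\notin L(x)$ if there are a bounded layer and a neighborhood of $x$ in $\Gamma$ on which

$$\ell\cdot\gamma w_k\le-1\quad\text{a.e., for all }k. \tag{2.4}$$

Thus $L(x)$ consists of the components which obey a maximum principle at $x$ in the limit. It is a closed cone containing $0$. We put

$$\widehat V(x)=\Big\{\zeta\in\mathbb R^m\ \Big|\ \ell\cdot\zeta\le\max_{\zeta'\in V}\ell\cdot\zeta'\ \text{ for all }\ell\in L(x)\Big\}.$$

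Let $K_0(x)$ be the set of all $\zeta$ for which there are a layer and a neighborhood of $x$ on which $\zeta+\gamma w_k\in V$ a.e. for all $k$. This set contains $V$, and it is convex by superposition. Let $K(x)$ be its interior. A point of $K(x)$ is interior to a simplex whose vertices lie in $K_0(x')$ for all $x'$ near $x$. Hence the graph of $K$ is open in $\Gamma\times\mathbb R^m$.

**Lemma 2.2.**

(i) *Let $p$ be continuous on $\Gamma$, and let $p(x)\in K(x)$ on a compact set $F\subset\Gamma$. Then there is a layer with $p+\gamma w_k\in V$ a.e. on $F$.*

(ii) *$\operatorname{int}\widehat V(x)\subset K(x)$ for every $x\in\Gamma$.*

*Proof.* For $x\in F$ there is $s<1$ with $p(x)/s\in K_0(x)$. Multiplying the corresponding layer by $s$, we obtain $p(x)+\gamma w_k\in sV$ near $x$. By continuity, $p+\gamma w_k\in V$ on a smaller neighborhood. We cover $F$ by finitely many such neighborhoods, with layers $w^i$, and take a subordinate Lipschitz partition of unity $\chi_i$. Since $V$ is convex, the layer $\sum\chi_iw^i$ proves (i).

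For (ii) we may assume $K(x)\ne\mathbb R^m$. A closed convex set with interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [16, Theorem 18.8]. Let $\zeta$ be such a point of $\operatorname{cl}K(x)$, with outer normal $\ell$. If $\ell\in L(x)$, the half-space contains $\widehat V(x)$, because it contains $V$. So it suffices to exclude $\ell\notin L(x)$.

In that case there is a layer $(w_k)$ with Lipschitz traces whose values, on a closed neighborhood $F$ of $x$, lie in a compact set $S\subset\{\eta\mid\ell\cdot\eta\le-1\}$. As $\theta\downarrow0$, the open sets $\theta^{-1}(K(x)-\zeta)$ increase to $\{\eta\mid\ell\cdot\eta<0\}$. Hence $\zeta+\theta S\subset K(x)$ for some $\theta>0$. Since the graph of $K$ is open, we can shrink $F$ and choose $\zeta'\notin\operatorname{cl}K(x)$ so that

$$\zeta'+\theta S\subset K(x')\quad\text{for all }x'\in F.$$

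For each $k$ we apply (i) to $p=\zeta'+\theta\gamma w_k$, and we superpose the resulting layers on $(\theta w_k)$. This shows that $\zeta'\in K_0(x)$, a contradiction. ∎

**Theorem 2.1 (a closure theorem).** *Assume (2.1) and (2.2), and let $y\in H$ have a continuous trace $v$. There is a sequence $y_k\in H$ with*

$$Ay_k=Ay,\qquad \gamma y_k\in V\ \text{ a.e.},\qquad y_k\to y\ \text{ in }L^2(G) \tag{2.5}$$

*if and only if $v(x)\in\widehat V(x)$ for every $x\in\Gamma$. The controls $\gamma y_k$ may then be taken Lipschitz.*

*Proof.* If (2.5) holds, then $w_k=y_k-y$ is a bounded layer. Suppose $\ell\cdot v(x)>\max_{\zeta\in V}\ell\cdot\zeta$. Since $v$ is continuous, a positive multiple of this layer satisfies (2.4) near $x$, and so $\ell\notin L(x)$.

Conversely, let $v(x)\in\widehat V(x)$ for all $x$, and let $s_k\uparrow1$. Then $s_kv(x)\in\operatorname{int}\widehat V(x)$, and Lemma 2.2 gives layers with $s_kv+\gamma w_{k,j}\in V$ on $\Gamma$. We superpose them on the layer $((s_k-1)y)$ and use Lemma 2.1(i). The controls are made Lipschitz by applying $S_{\epsilon_k}$. ∎

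## 3. A RELAXATION THEOREM

Let $g$ be continuous on $\Gamma\times V$ and convex in its second variable. Put $J(v)=\int_\Gamma g(x,v)\,d\mu$ if $v\in V$ a.e., and $J(v)=+\infty$ otherwise. For $v\in H^{1/2}(\Gamma)$ let

$$\overline J(v)=\inf\Big\{\liminf_{k\to\infty}J(v+\gamma w_k)\ \Big|\ (w_k)\text{ a layer}\Big\}.$$

By Lemma 2.1(i), $\overline J(\gamma y)$ is the infimum of $\liminf J(\gamma y_k)$ over all sequences (2.5). It is therefore the relaxed boundary cost of the state $y$. Superposition gives

$$\overline J(v)\le\liminf_{k\to\infty}\overline J(v+\gamma w_k)\quad\text{for every layer}. \tag{3.1}$$

In particular, $\overline J$ is lower semicontinuous on $H^{1/2}(\Gamma)$.

Let $\mathcal W$ be the set of weak* limits in $L^\infty(\Gamma)$ of traces of bounded layers. By Lemma 2.1 it is a convex cone, stable under multiplication by nonnegative Lipschitz functions. Its closure in $L^1$ therefore contains $1_E\omega+1_{\Gamma\setminus E}\,\omega'$ together with $\omega$ and $\omega'$, for every measurable $E$. A nonempty closed subset of $L^1$ with this property is the set of integrable selections of a measurable field of closed sets [15, Theorem 3.1]. Thus

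$$\operatorname{cl}\mathcal W=\{\omega\in L^1(\Gamma)\mid \omega(x)\in W(x)\text{ a.e.}\}, \tag{3.2}$$

where the $W(x)$ are closed convex cones, determined for almost every $x$. We put

$$\widehat g(x,\zeta)=\min\{g(x,\zeta')\mid \zeta'\in V,\ \zeta'-\zeta\in W(x)\},$$

with the value $+\infty$ if there is no such $\zeta'$.

Every $\omega\in\mathcal W$ is in fact the *strong* $L^2(\Gamma)$ limit of the traces of a bounded layer. Indeed, if $\gamma w_k\to\omega$ weak*, consider

$$N^{-1}(w_{k_1}+\dots+w_{k_N}),\qquad N\le k_1<\dots<k_N,$$

with each index large in terms of the preceding ones. As $N\to\infty$ these functions form a bounded layer, by the proof of Lemma 2.1(iii). The functions $\gamma w_{k_i}-\omega$ can be made as nearly orthogonal as we please, so the traces lie within $CN^{-1/2}$ of $\omega$.

For $\delta>0$ let $X_\delta$ be the convex set of Lipschitz functions $p$ on $\Gamma$ such that, for every $x$, the closed ball of radius $\delta$ about $p(x)$ lies in $K(x)$. By Lemma 2.2(i), $\overline J$ is finite on $X_\delta$.

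**Lemma 3.1.** *For $p,q\in X_\delta$, and with $M=2\max|g|$,*

$$\overline J(p)\le\overline J(q)+M\delta^{-1}\operatorname{dist}_{L^1}(q-p,\mathcal W).$$

*Proof.* We first show that

$$\overline J(p+e)\le\overline J(p)+M\delta^{-1}\|e\|_{L^1}\qquad\text{if }p\in X_\delta,\ e\text{ is Lipschitz},\ |e|\le\delta/2. \tag{3.3}$$

Let $\chi=\epsilon+|e|/\delta$ with $0<\epsilon<1/2$, extended to a Lipschitz function on $\overline G$ with values in $[0,1]$. The function $p'=p+e/\chi$ satisfies $p'(x)\in K(x)$, so there is a layer with $p'+\gamma w'_j\in V$. Let $(w_k)$ be any layer with $p+\gamma w_k\in V$. Adding to $p+e$ the trace of the layer $(1-\chi)w_k+\chi w'_{j_k}$, we obtain

$$(1-\chi)(p+\gamma w_k)+\chi\,(p'+\gamma w'_{j_k}).$$

By convexity this function has values in $V$ and cost at most $J(p+\gamma w_k)+M\int\chi\,d\mu$. Letting $\epsilon\to0$ proves (3.3).

Now let $\omega\in\mathcal W$, and take a bounded layer with Lipschitz traces tending to $\omega$ in $L^1$. Put $p_i=p+i(q-p)/N\in X_\delta$. For large $N$, the functions $e_k=(\gamma w_k-q+p)/N$ satisfy $|e_k|\le\delta/2$ for all $k$. Since $p_i+\gamma w_k/N=p_{i+1}+e_k$, relations (3.1) and (3.3) yield

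$$\overline J(p_i)\le\liminf_{k\to\infty}\overline J(p_{i+1}+e_k)\le\overline J(p_{i+1})+\frac{M}{N\delta}\,\|\omega-(q-p)\|_{L^1}.$$

We sum over $i=0,\dots,N-1$. ∎

**Theorem 3.1 (a relaxation theorem).** *Assume (2.1) and (2.2), and let $V$ and $g$ be as above. Let $v\in H^{1/2}(\Gamma)$ be continuous. If $v(x)\in\widehat V(x)$ for every $x\in\Gamma$, then*

$$\overline J(v)=\int_\Gamma\widehat g(x,v(x))\,d\mu .$$

*Otherwise $\overline J(v)=+\infty$.*

*Proof.* By Theorem 2.1, $\overline J(v)$ is finite exactly when $v(x)\in\widehat V(x)$ for all $x$. Assume this.

A layer with $v+\gamma w_k\in V$ is bounded. Along a subsequence realizing the lower limit, its traces tend weak* to some $\omega\in\mathcal W$. Since $J$ is weakly lower semicontinuous,

$$\liminf J(v+\gamma w_k)\ge J(v+\omega)\ge\int_\Gamma\widehat g(x,v)\,d\mu .$$

For the opposite inequality, choose a measurable $v^*$ with $v^*\in V$, $v^*-v\in W(x)$ and $g(x,v^*)=\widehat g(x,v)$ a.e. Fix $0<s<1$, and put

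$$p_\epsilon=sS_\epsilon v,\qquad q_\epsilon=sS_\epsilon v^*.$$

We have $p_\epsilon\to sv$ uniformly, $q_\epsilon\in sV$, and $0\in\operatorname{int}V$. By Lemma 2.2(ii), both functions therefore belong to $X_\delta$ for small $\epsilon$, with $\delta$ independent of $\epsilon$. Also $q_\epsilon-p_\epsilon\to s(v^*-v)$ in $L^1$, and this limit lies in $\operatorname{cl}\mathcal W$ by (3.2). By (3.1) and Lemma 3.1,

$$\overline J(sv)\le\liminf_{\epsilon\to0}\overline J(p_\epsilon)\le\lim_{\epsilon\to0}J(q_\epsilon)=J(sv^*).$$

Letting $s\to1$ and using (3.1) again, we obtain $\overline J(v)\le J(v^*)$. ∎

## 4. A LOWER CLOSURE THEOREM FOR PROBLEMS WITH DISTRIBUTED AND DIRICHLET CONTROLS

By *distributed data* we mean a nonempty compact set $U$ in a Euclidean space, and continuous functions $f_0\ge0$ and $f$ on $\overline G\times\mathbb R^m\times U$, with $f$ bounded, such that the sets

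$$Q(x,\zeta)=\{(z^0,z)\mid z^0\ge f_0(x,\zeta,u),\ z=f(x,\zeta,u),\ u\in U\}$$

are convex. By compactness and continuity these sets have Cesari's property (Q).

We shall use the following case of Cowles's theorem [1, Theorem 3.1, with $\rho=r$]. Suppose that $y_k\to y$ in $L^1$, that $f(x,y_k,u_k)\to z$ weakly in $L^1$, and that $\liminf\int f_0(x,y_k,u_k)<\infty$. Then $z=f(x,y,u)$ for a measurable $u:G\to U$ with $\int f_0(x,y,u)\le\liminf\int f_0(x,y_k,u_k)$.

A pair $(y,u)$ is *admissible* if $y\in H$, $u$ is measurable, and (1.1) holds. We say that *lower closure holds* for $(V,g)$ if the following is true for all distributed data. Whenever $(y_k,u_k)$ are admissible, $\liminf I[y_k,u_k]<\infty$, and $y_k\to y$ in $L^2(G)$, where $y\in H$ has a continuous trace, there is a $u$ such that $(y,u)$ is admissible and $I[y,u]\le\liminf I[y_k,u_k]$.

**Theorem 4.1 (a lower closure theorem).** *Assume (2.1) and (2.2), and let $V$ and $g$ be as in §3. Lower closure holds for $(V,g)$ if and only if*

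(a) *$\widehat V(x)=V$ for every $x\in\Gamma$, and*

(b) *for almost every $x\in\Gamma$, $g(x,\zeta)\le g(x,\zeta')$ whenever $\zeta,\zeta'\in V$ and $\zeta'-\zeta\in W(x)$.*

*Proof.* Assume (a) and (b). We pass to a subsequence along which $I[y_k,u_k]$ tends to its lower limit and $Ay_k\to z$ weakly in $L^2$, hence strongly in $H^{-1}$. By (2.3), applied to $y_k-y_j$, the gradients converge in $L^2_{\rm loc}$. Thus $Ay=z$, and $(y_k-y)$ is a layer. Theorem 3.1 gives

$$J(\gamma y)=\overline J(\gamma y)\le\liminf J(\gamma y_k),$$

and in particular $\gamma y\in V$. Cowles's theorem supplies $u$ and the inequality for the distributed cost.

Conversely, lower closure with $f=0$, $f_0=0$ gives $J(v)\le\overline J(v)$ for all Lipschitz $v$. If $\widehat V(x_0)\ne V$, Lemma 2.2(ii) provides $\zeta\in K(x_0)\setminus V$. Let $0\le\chi\le1$ be a Lipschitz function, equal to $1$ near $x_0$ and supported where $\zeta\in K(x)$. By Lemma 2.2(i), $\overline J(\chi\zeta)<\infty=J(\chi\zeta)$. This contradiction proves (a).

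Next take $v$ constant, with values in a countable dense subset of $V$. Since $\widehat g\le g$, Theorem 3.1 shows that, for almost every $x$, the convex functions $\widehat g(x,\cdot)$ and $g(x,\cdot)$ agree on that subset. They then agree on $\operatorname{int}V$. For any $\zeta\in V$, convexity gives $\widehat g(x,\zeta)\ge\lim_{s\uparrow1}\widehat g(x,s\zeta)=g(x,\zeta)$. This is (b). ∎

**Remark 1.** If $b$ is odd in $\xi$, then $W(x)$ is a subspace, of codimension $\rho(x)$, say. Condition (b) then says that $g(x,\cdot)$ depends only on the $\rho(x)$ coordinates orthogonal to $W(x)$. As in Cowles's property $Q(\rho)$, these coordinates pass to the limit weakly. In [1] the remaining coordinates converge strongly, whereas here they are lost.

**Remark 2.** For $m=1$ one always has $L(x)=\mathbb R$, so the enlargement of $V$ occurs only for systems. Indeed, suppose $\gamma w_k\le-1$ near $x$. We may assume $Bw_k=0$. Testing with $\chi^2(w_k+1)^+$, for a cutoff $\chi$ at $x$, shows that $\chi(w_k+1)^+$ is bounded in $H^1_0$. But its limit $\chi$ is not in $H^1_0$. The other sign is treated in the same way.

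## 5. A RIGIDITY THEOREM FOR AUTONOMOUS SYSTEMS

From now on $G$ is of class $C^\infty$ and $b$ does not depend on $x$. Near $\Gamma$ we write $\nu=\nabla d$, so that $\nu$ is the inner normal. Let $\psi$ be a smooth $\mathbb R^m$-valued function supported near $\Gamma$. Testing $Bw_k$ with $d\,\psi$ and using $\|d\,\nabla w_k\|\to0$, we find that every layer satisfies

$$\int_G\psi\cdot b(\nabla w_k)\nu\;dx\to0. \tag{5.1}$$

To construct layers we use a periodic problem. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{n-1}$ and $\Sigma=\mathbb T\times(0,\infty)$, with last coordinate $t$. We denote the mean over $\mathbb T$ by $\langle\cdot\rangle$. For an invertible $n\times n$ matrix $\Phi$ put $b_\Phi(\xi)=b(\xi\Phi)\Phi^T$. This is the flux $b$ written in the coordinates $\Phi x$.

Given $P\in\mathbb R^{m\times n}$ and $\phi\in H^{1/2}(\mathbb T)$, monotonicity yields a unique $w=w_{P,\phi}$ with

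$$\operatorname{div}b_\Phi(P+\nabla w)=0\ \text{ in }\Sigma,\qquad w(\cdot,0)=\phi,\qquad\nabla w\in L^2(\Sigma). \tag{5.2}$$

By Hardy's inequality, all functions with zero trace and gradient in $L^2$ are admissible test functions. Testing with functions of $t$ alone gives

$$\langle b_\Phi(P+\nabla w)-b_\Phi(P)\rangle\,e_n=0\quad\text{for almost every }t. \tag{5.3}$$

**Lemma 5.1.** *Let $\Phi$ range over a compact set of invertible matrices. Then $\int_{t>s}|\nabla w|^2\le Ce^{-cs}\|\phi\|^2_{H^{1/2}}$, uniformly in $P$. The limit $T=\lim_{t\to\infty}\langle w\rangle$ exists and is continuous in $\phi$, and $\nabla w\in L^2$ is continuous in $(P,\phi)$. For $P=0$ and fixed $\phi$, both $T$ and $e^{c't}(w-T)\in H^1(\Sigma)$ are Lipschitz functions of $\Phi$, for some $c'>0$.*

*Proof.* Let $E(s)=\int_{t>s}|\nabla w|^2$. Let $\eta(t)$ rise linearly from $0$ to $1$ on $[s,s+1]$, and let $\bar w$ be the mean of $w$ over that slab. Testing with $\eta(w-\bar w)$ and using Poincaré's inequality, we get $E(s+1)\le C(E(s)-E(s+1))$. This gives exponential decay of $\nabla w$, and hence of $w-T$. The same argument applies to the difference of two solutions with different $\phi$.

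When $P$ is changed to $P'$, monotonicity bounds the change of $\nabla w$ by $C\|\min\{|P-P'|,|\nabla w|\}\|$, which tends to zero as $P'\to P$.

Finally, let $P=0$, and let $E_1$ be defined like $E$ for the difference of the solutions belonging to $\Phi$ and $\Phi'$. Since $|b_\Phi(\xi)-b_{\Phi'}(\xi)|\le C|\Phi-\Phi'||\xi|$, we have $E_1(0)\le C|\Phi-\Phi'|^2$ and

$$E_1(s+1)\le C(E_1(s)-E_1(s+1))+C|\Phi-\Phi'|^2e^{-cs}.$$

Thus $E_1(s)/|\Phi-\Phi'|^2$ decays exponentially, which proves the last assertion. ∎

Near a boundary point we use coordinates $X=(X',d)$, where $X'$ are local coordinates of the nearest point of $\Gamma$. For $x\in\Gamma$ let $\Phi(x)=DX(x)$, and let $T_x(\phi)$ be the limit $T$ for $\Phi=\Phi(x)$ and $P=0$. By the choice of $X'$, the matrix $\Phi(x_0)$ at a given point can be made any orthogonal matrix with last row $\nu(x_0)$.

**Lemma 5.2.** *Let $\phi$ be smooth. Then $\langle\phi\rangle-T_x(\phi)\in W(x)$ for almost every $x$ in the chart. If $\max\,\ell\cdot\phi<\ell\cdot T_x(\phi)$, then $\ell\notin L(x)$.*

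*Proof.* Let $u(X';Y)=w(Y)-T$ and $\sigma(X';Y)=b_\Phi(\nabla w(Y))$, where $\Phi=\Phi(X')$, $P=0$ and $Y\in\Sigma$. By Lemma 5.1, the functions $u,\nabla_Yu,\sigma,\nabla_{X'}u,\nabla_{X'}\sigma$ are square integrable in $(X',Y)$ with an exponential weight in $Y_n$. Also $\operatorname{div}_Y\sigma=0$. For a smooth cutoff $\chi\ge0$ supported in the chart, and $h\in\mathbb T$, put

$$w_{\epsilon,h}=\chi\,u\big(X';\,X'/\epsilon+h,\ d/\epsilon\big).$$

The map $(X,h)\mapsto(X',Y)$ is a diffeomorphism, so the chain rule is valid for almost every $h$. After this substitution each of the five functions, even when multiplied by $1+d/\epsilon$, has squared $L^2$ norm $O(\epsilon)$ on the average over $h$. We fix $h=h_\epsilon$ for which the chain rule holds and all these norms are $O(\epsilon^{1/2})$.

Since $DX=\Phi(X')+O(d)$, we have $\nabla w_{\epsilon,h}=\epsilon^{-1}\chi\,\nabla_Yu\,\Phi+O(\epsilon^{1/2})$ in $L^2$. Write $dx=j\,dX$. By homogeneity of $b$ and Hardy's inequality, for $\varphi\in H^1_0$,

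$$(Bw_{\epsilon,h})(\varphi)=\epsilon^{-1}\int\sigma:\nabla_X(\chi j\varphi)\,dX+O(\epsilon^{1/2})\|\nabla\varphi\|.$$

As $\operatorname{div}_Y\sigma=0$, the first term on the right equals

$$-\int\frac d\epsilon\,(\operatorname{div}_{X'}\sigma)\cdot\frac{\chi j\varphi}{d}\,dX=O(\epsilon^{1/2})\|\nabla\varphi\|.$$

Thus the $w_{\epsilon,h}$ form a bounded layer as $\epsilon\to0$. Its traces are $\chi\,(\phi(X'/\epsilon+h)-T_x(\phi))$. Both assertions follow, since $T_x(\phi)$ is continuous in $x$. ∎

In the next lemma $\Phi$ is fixed, and we write $b$ for $b_\Phi$. Let $\mathcal S$ be the set of all $P$ such that $\langle w_{P,\phi}\rangle$ is independent of $t$ for every $\phi$. By Lemma 5.1, $\mathcal S$ is closed.

**Lemma 5.3.** *If $P\in\mathcal S$ and $w=w_{P,\psi}$, then $P+\nabla w\in\mathcal S$ almost everywhere in $\Sigma$.*

*Proof.* Almost every $t$ is a Lebesgue point, in the mean square sense, of $t\mapsto\nabla w(\cdot,t)\in L^2(\mathbb T)$. We translate such a point to $t=0$ and put $Q=P+\nabla w(\cdot,0)$. Fix a smooth $\phi$ and $\tau>0$, and define the bounded continuous function

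$$\mathfrak m(P')=\langle w_{P',\phi}\rangle(\tau)-\langle\phi\rangle .$$

It suffices to prove that $\int_E\mathfrak m(Q)=0$ for every cube $E\subset\mathbb T$, since we may then let $\phi$ and $\tau$ run through countable dense sets.

Divide $E$ into cubes $E_i$. Let $Q_i$ be the mean of $Q$ on $E_i$, and let $\chi_i\in C_c^\infty(E_i)$, $0\le\chi_i\le1$. Let $u_i$ be $w_{Q_i,\phi}$ minus its limit at infinity, and let $\sigma_i=b(Q_i+\nabla u_i)-b(Q_i)$. For a positive integer $N$ put

$$z_N(x)=N^{-1}\sum_i\chi_i\,u_i(Nx),\qquad R_N=b(P+\nabla w+\nabla z_N)-b(P+\nabla w)-\sum_i\chi_i\,\sigma_i(Nx).$$

Over $E_i$, the quantity $|R_N|$ is at most a constant times

$$\min\{|P+\nabla w-Q_i|,\ |\nabla u_i(Nx)|\}+(1-\chi_i)|\nabla u_i(Nx)|+N^{-1}|\nabla\chi_i||u_i(Nx)|.$$

We split the integral of the first term at $t=M/N$ and use Lemma 5.1. For every $M>0$ this gives

$$\limsup_{N\to\infty}N\|R_N\|^2\le C\delta^2,\qquad\delta^2=M\sum_i\int_{E_i}|Q-Q_i|^2+e^{-cM}+\sum_i\int_{E_i}(1-\chi_i).$$

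Since $\operatorname{div}\sigma_i=0$, Hardy's inequality shows that $\int\chi_i\sigma_i(Nx):\nabla\varphi=O(N^{-3/2})\|\nabla\varphi\|$ for test functions $\varphi$.

Let $\widetilde w_N$ solve (5.2) with the trace of $w+z_N$. By monotonicity,

$$\limsup_{N\to\infty}N^{1/2}\|\nabla(\widetilde w_N-w-z_N)\|\le C\delta .$$

Both $\langle\widetilde w_N\rangle$ and $\langle w\rangle$ are constant, because $P\in\mathcal S$. The Schwarz inequality on $0<t<\tau/N$ therefore yields

$$\Big|\sum_i\langle\chi_i\rangle\,\mathfrak m(Q_i)\Big|=\lim_{N\to\infty}N\,\big|\langle z_N\rangle(\tau/N)-\langle z_N\rangle(0)\big|\le C\tau^{1/2}\delta .$$

We now let $\chi_i\to1_{E_i}$, then refine the subdivision, and finally let $M\to\infty$. ∎

**Theorem 5.1 (a rigidity theorem).** *Assume (2.1) and (2.2). Let $G$ be of class $C^\infty$, and let $b$ be independent of $x$ and of class $C^3$ on $\mathbb R^{m\times n}\setminus\{0\}$. The following are equivalent:*

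(a) *lower closure holds for every $(V,g)$ as in §3;*

(b) *lower closure holds when $V$ is the unit ball and $g(x,\zeta)=|\zeta|^2$;*

(c) *$W(x)=\{0\}$ for almost every $x\in\Gamma$;*

(d) *$b$ is linear.*

*Proof.* Clearly (a) implies (b). If (b) holds, condition (b) of Theorem 4.1 with $\zeta'=0$ gives (c). If (c) holds, then (2.4) is impossible, so $L(x)=\mathbb R^m$, and Theorem 4.1 gives (a).

If $b$ is linear, an integration by parts in (5.1) shows that every $\omega\in\mathcal W$ satisfies $b(\omega\otimes\nu)\nu=0$. By (2.1), $\omega=0$. So (d) implies (c), and it remains to prove the converse.

Assume (c). Every unit vector is the inner normal at some point of $\Gamma$. By Lemma 5.2 and continuity, $T=\langle\phi\rangle$ for $P=0$, all orthogonal $\Phi$, and all $\phi\in H^{1/2}$. We fix any orthonormal coordinates and write $b$ for $b_\Phi$. Applying the identity to the traces of $w_{0,\phi}$ at each height, we see that $0\in\mathcal S$.

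*Step 1: the linearized system.* We use the matrix formalism of Stroh [17]. Let $P\ne0$, and let $A_{ij}(P)$ be the derivative of the $i$-th column of $b$ with respect to the $j$-th column of $\xi$. By (2.1), the system $\sum A_{ij}\partial_i\partial_jw=0$ has, for each $\eta\in\mathbb C^m$, exactly one decaying solution with trace $e^{ix_1}\eta$. By translation invariance this solution is $e^{ix_1}e^{itZ}\eta$, where the matrix $Z$ has its spectrum in the upper half-plane and

$$A_{11}+(A_{1n}+A_{n1})Z+A_{nn}Z^2=0. \tag{5.4}$$

These two properties determine $Z$. With $F=A_{1n}+A_{n1}+A_{nn}Z$ we have

$$A_{11}+(A_{1n}+A_{n1})s+A_{nn}s^2=(A_{nn}s+F)(s-Z).$$

The determinant is a real polynomial, so $-A_{nn}^{-1}F$ has its spectrum in the lower half-plane. Hence the derivative of (5.4) with respect to $Z$, namely

$$\dot Z\mapsto F\dot Z+A_{nn}\dot ZZ, \tag{5.5}$$

is invertible. It follows that $Z$ depends smoothly on the four matrices in (5.4).

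Let $\Pi$ be the space of real matrices whose only nonzero columns are the first and the last. Let $\mathcal E=\{(\eta,Z\eta)\mid\eta\in\mathbb C^m\}$, a subspace of the complexification of $\Pi$. The elements of $\mathcal E$ and $\overline{\mathcal E}$ are the Cauchy data of solutions $e^{ix_1}f(t)$ which decay at $+\infty$ and at $-\infty$, respectively. Therefore $\mathcal E\cap\overline{\mathcal E}=\{0\}$. Equivalently, $\operatorname{Im}Z$ is invertible, and the real parts of the elements of $\mathcal E$ fill $\Pi$.

Let $w_0$ be the solution of the linearized system with trace $\phi$. The maps $\xi\mapsto\theta^{-1}(b(P+\theta\xi)-b(P))$ satisfy (2.1) and tend pointwise to $Db(P)$. By monotonicity and dominated convergence,

$$\theta^{-1}\nabla w_{P,\theta\phi}\to\nabla w_0\quad\text{in }L^2(\Sigma)\text{ as }\theta\to0. \tag{5.6}$$

*Step 2: every matrix belongs to $\mathcal S$.* By Lemma 5.3 with $P=0$, the closed set $\mathcal S$ contains nonzero matrices. Suppose it is not the whole space. Since $\mathbb R^{m\times n}\setminus\{0\}$ is connected, $\mathcal S$ has a nonzero boundary point. Close to that point we find $P_1\notin\mathcal S$ having a nearest point $P\ne0$ in $\mathcal S$. By Lemma 5.3,

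$$|P+\nabla w_{P,\theta\phi}-P_1|\ge|P-P_1|\quad\text{a.e.}$$

Using (5.6) for both signs of $\theta$, we obtain $(P_1-P):\nabla w_0=0$ for every $w_0$. By Step 1, the values of $\nabla w_0$ fill $\Pi$, and the same is true with $x_1$ replaced by any of $x_2,\dots,x_{n-1}$. Hence $P_1=P$, a contradiction.

*Step 3: the second order condition.* Let $P\ne0$ and $w=w_{P,\theta\phi}$. By Step 2, $\langle\nabla w\rangle=0$. Together with (5.3) this gives

$$\langle b(P+\nabla w)-b(P)-Db(P)\nabla w\rangle\,e_n=0 .$$

The expression in brackets is bounded by $C|\nabla w|^2$. We divide by $\theta^2$ and pass to the limit in $L^1$ by (5.6). The result is $\langle D^2b(P)[\nabla w_0,\nabla w_0]\rangle e_n=0$. Taking $w_0=\operatorname{Re}(e^{ix_1}e^{itZ}\eta)$ and polarizing, we obtain, for $i=n$,

$$D^2b(P)[\overline\alpha,\beta]\,e_i=0\qquad\text{for all }\alpha,\beta\in\mathcal E. \tag{5.7}$$

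The orthonormal coordinates were arbitrary. In the coordinates $(x_1',x_n')=(x_n,-x_1)$ the matrix $Z$ is replaced by $-Z^{-1}$, as (5.4) shows. The subspace $\mathcal E$ is therefore unchanged, and (5.7) holds for $i=1$ as well.

*Step 4: a maximum principle in the space of matrices.* Let $D_j$, $j=1,\dots,m$, be the complex vector field which differentiates functions of $P$ in the direction $(\eta_j,Z(P)\eta_j)$, where $\eta_j$ is the $j$-th basis vector of $\mathbb R^m$. Then (5.7) reads

$$\overline D_jA_{i1}+(\overline D_jA_{in})Z=0,\qquad i=1,n .$$

When we apply $\overline D_j$ to (5.4), the terms containing derivatives of the coefficients cancel. Since (5.5) is invertible, $\overline D_jZ=0$. Consequently every entry $h$ of the three matrices

$$Z,\qquad A_{11}+A_{1n}Z,\qquad A_{n1}+A_{nn}Z \tag{5.8}$$

is a $C^2$ function with $\overline D_jh=0$ for all $j$.

Write $D_j=R_j+iR_j'$. The real fields $R_j,R_j'$ form a basis of $\Pi$ at each point, and

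$$0=\sum_jD_j\overline D_jh=\sum_j(R_j^2+R_j'^2)h-i\sum_j[R_j,R_j']h .$$

The commutators are real combinations of the $R_j$ and $R_j'$. Moreover $iR_j'h=R_jh$ and $iR_jh=-R_j'h$. Thus, on each translate of $\Pi$, the function $h$ solves an elliptic equation with real continuous coefficients and no term of order zero. Hopf's strong maximum principle applies to $\operatorname{Re}h$ and $\operatorname{Im}h$.

On $\Pi\setminus\{0\}$ these functions are homogeneous of degree zero. They attain their maxima, so $h$ equals a constant $h_0$ there. On any other translate of $\Pi$, homogeneity and continuity give $h\to h_0$ at infinity, and again $h=h_0$.

The matrices (5.8) are therefore constant. Since $\operatorname{Im}Z$ is invertible, so are $A_{11},A_{1n},A_{n1},A_{nn}$. Any two coordinates can take the places of $x_1$ and $x_n$. Hence $Db$ is constant, and $b$ is linear. ∎

### Examples

In the two examples below both cones are computed exactly. The domain $G$ is of class $C^\infty$.

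**Example 1.** Let $m=n$, and consider an elastic body with stress $\nabla y+\nabla y^T+\pi(\operatorname{div}y)\,\mathrm{Id}$. Here $\pi(s)=\lambda_+s$ for $s\ge0$, $\pi(s)=\lambda_-s$ for $s\le0$, and $0\le\lambda_+<\lambda_-$. The equilibrium equations have the form (1.1) with

$$a(\xi)=b(\xi)=\xi+\big((1+\lambda_+)\operatorname{tr}\xi-(\lambda_--\lambda_+)(\operatorname{tr}\xi)^-\big)\mathrm{Id},$$

where $s^-=\max\{-s,0\}$. We claim that

$$W(x)=\{-s\nu(x)\mid s\ge0\},\qquad L(x)=\{\ell\mid\ell\cdot\nu(x)\le0\}. \tag{5.9}$$

If $\psi\cdot\nu\ge0$, the nonlinear term in (5.1) is nonpositive. Integrating the other terms by parts, we find, for $\omega\in\mathcal W$,

$$\int_\Gamma\psi\cdot\omega+(1+\lambda_+)(\psi\cdot\nu)(\omega\cdot\nu)\,d\mu\le0 .$$

Taking $\psi$ first tangential and then normal, we see that $\omega$ is a nonpositive multiple of $\nu$. In particular, (2.4) is impossible when $\ell\cdot\nu(x)<0$. Since $L(x)$ is closed, it contains the half-space in (5.9).

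For the opposite inclusions we use (5.3) with $P=0$. In the original coordinates it reads

$$\langle\partial_\nu w\rangle=\frac{\lambda_--\lambda_+}{2+\lambda_+}\,\langle(\operatorname{div}w)^-\rangle\,\nu .$$

So $T_x(\phi)-\langle\phi\rangle=c(x)\nu(x)$, with $c\ge0$ continuous. If $c(x)=0$, then $\operatorname{div}w$ is nonnegative and has mean zero. In that case $w$ is divergence free and harmonic.

Given $x_0\in\Gamma$ and a vector $\eta\ne0$, take $\Phi(x_0)$ orthogonal, with $\eta$ in the span of its first and last rows, and let $\phi=\eta\cos Y_1$. The harmonic extension $\eta e^{-t}\cos Y_1$ is not divergence free. Hence $c>0$ near $x_0$, and Lemma 5.2 gives $-\nu(x)\in W(x)$ a.e. If $\ell\cdot\nu(x_0)>0$, we choose $\eta$ orthogonal to $\ell$, and the same lemma gives $\ell\notin L(x_0)$. This proves (5.9).

Consequently

$$\widehat V(x)=V+[0,\infty)\,\nu(x),\qquad \widehat g(x,\zeta)=\min\{g(x,\zeta-s\nu(x))\mid s\ge0,\ \zeta-s\nu(x)\in V\}.$$

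In this model the tangential displacement passes to the limit, while an additional inward displacement of any size is produced at no cost. Lower closure fails for every $(V,g)$.

**Example 2.** Let $m=n=2$, identify $\mathbb R^2$ with $\mathbb C$, and put

$$\mathcal Dy=(\partial_1-i\partial_2)y=\operatorname{div}y+i\operatorname{curl}y .$$

Let $A$ be the Euler operator of $\int\frac12|\nabla y|^2+\Psi(\mathcal Dy)$. We assume that $\Psi$ is convex with Lipschitz gradient, and that $\nabla\Psi-\nabla\Psi_0$ is bounded, where $\Psi_0$ is even, homogeneous of degree two, and not a quadratic form. The integral (1.2) is of this kind. We claim that

$$L(x)=\{0\},\qquad W(x)=\mathbb R^2. \tag{5.10}$$

Let $\Theta(z)=\frac12|z|^2+\Psi_0(z)$, and let $\Theta^*$ be its convex conjugate. We have $|\nabla w|^2=|\mathcal Dw|^2-2\det\nabla w$, and the determinant is a null Lagrangian. Hence $Bw=0$ if and only if

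$$\mathcal Dw=\nabla\Theta^*(F)\quad\text{for a holomorphic function }F. \tag{5.11}$$

The system is invariant under simultaneous rotation of $x$ and $y$, so it suffices to study (5.2) with $\Phi=\mathrm{Id}$ and $P=0$.

Fix a unit vector $\ell$. Let $F=q(1+cq^j)$, where $q=re^{i(x_1+it)}$, $r>0$, $c\in\mathbb C$, and $j\ge2$ is an integer. We solve (5.11) with $\ell\cdot w=0$ at $t=0$ as follows. Write $\nabla\Theta^*(F)=\ell(k_1+ik_2)$ and $w=\ell(u_1+iu_2)$. Let $u_1$ be the finite energy solution of $\Delta u_1=\partial_1k_1-\partial_2k_2$ with zero trace. The field $(k_2+\partial_2u_1,\ k_1-\partial_1u_1)$ is curl free and square integrable on $\Sigma$, so its period vanishes. We take it as $\nabla u_2$.

Taking means in (5.11), we obtain

$$\ell\cdot T=\int_0^\infty\langle h(F)\rangle\,dt,\qquad h=\ell\cdot(i\nabla\Theta^*). \tag{5.12}$$

The function $h$ is a directional derivative of $\Theta^*$. It is odd and Lipschitz, and has the form $h(se^{i\theta})=s\,h_0(\theta)$. It is not linear, for otherwise the even homogeneous function $\Theta^*$ would be quadratic, and so would $\Psi_0$.

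Suppose that (5.12) vanishes for all $r,c,j$. Differentiating in $r$ gives $\langle h(F)\rangle=0$ on $|q|=1$. Differentiating this at $c=0$ and integrating by parts gives

$$(1-j)\int_0^{2\pi}h_0(\theta)e^{ij\theta}\,d\theta=0,\qquad j\ge2 .$$

Since $h$ is odd, it would then be linear.

Thus (5.12) is nonzero for some $F$, and we make it positive by changing the sign of $w$ if necessary. Mollifying the trace of $w$, we obtain a smooth $\phi$ with $\ell\cdot\phi=0<\ell\cdot T$. By Lemma 5.2, $L(x)=\{0\}$. Theorem 2.1, applied to constant states and to small balls $V$, now shows that all constants belong to $\operatorname{cl}\mathcal W$. This proves (5.10).

By Theorem 2.1 and the density of Lipschitz traces, **every $y\in H$ is the $L^2$ limit of solutions of $Ay_k=Ay$ with Lipschitz boundary values and $\max_\Gamma|\gamma y_k|\to0$.** By Theorem 3.1, the relaxed boundary cost of every state with continuous trace is the constant $\int_\Gamma\min_Vg(x,\cdot)\,d\mu$.

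For instance, let $y_0\ne0$ be a constant vector, and let $\delta>0$. The problem of minimizing

$$\int_G|y-y_0|^2\,dx+\int_\Gamma|\gamma y|^2\,d\mu\qquad\text{subject to}\quad Ay=0,\quad|\gamma y|\le\delta,$$

has infimum zero and has no optimal solution, however large $y_0$ and however small $\delta$ may be.
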